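# Input-to-state stability of long lines of conservation laws with nonlocal velocity: uniform bounds and exponentially growing jams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We connect $N$ re-entrant factories in series. Each is described by a conservation law with the nonlocal velocity $A/(B+W)$ and is controlled by outflux feedback with gain $k$, whose set point is the outflux of the previous factory. For $1-\log 2<k<1$, we prove that every positive equilibrium is input-to-state stable (ISS) with constants independent of $N$. The state is measured by its relative entropy per factory, and time in units of $N$. The initial data may be large. The supply disturbance and the measurement errors, which obey a logarithmic summability condition, may together use any fixed fraction less than one of the spare capacity. For sufficiently small $k\ge0$ the statement fails: a suitable supply, bounded away from capacity, creates a jam that grows exponentially along the line. We identify the mechanism by a heavy-traffic limit, which for $k=0$ is the box–ball system. For $1/2<k<1$ we also prove the uniform estimate for the upwind scheme, independently of the mesh.

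## 1. Introduction

A semiconductor factory processes so many lots, in so many steps, that its content is well described by a density $\rho(t,x)$ over the stage of completion $x$. In the model of Armbruster et al. [1], all lots share the same machines and therefore move at a common speed:
$$
\partial_t\rho+\lambda(W(t))\,\partial_x\rho=0,\qquad W(t)=\int_0^1\rho(t,x)\,dx,\qquad \lambda(W)=\frac{A}{B+W},\quad A,B>0. \tag{1.1}
$$
The control is the influx $U=\lambda(W)\rho(t,0)$, and the measurement is the outflux $Y=\lambda(W)\rho(t,1)$. The equilibrium flux $\Phi(W)=W\lambda(W)$ increases to the capacity $A$. Well-posedness was established in [4].

Coron and Wang [5] studied the feedback $U-q=k(Y-q)$, where $q=\Phi(\rho^*)$. They characterized stability of the linearization and proved local nonlinear stability. Global stabilization of (1.1) is due to Chen, Liu and Wang [3], and other feedback laws are treated in [10, 17]. Göttlich, Herty and Weldegiyorgis [8] added a measurement error,
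$$
U-q=k\big(Y+\lambda(W)d-q\big),\qquad 0\le k<1, \tag{1.2}
$$
and derived ISS estimates for the equation and its upwind discretization. For one factory, $k=0$ looks like the best choice. It removes the measurement error, and the simulations in [8] decay more slowly as $k$ grows.

These results concern a single factory. A main purpose of ISS is to control interconnections, and for a supply chain the question is whether the estimates survive as the chain becomes long. This is a problem of string stability [15, 11]. The static gain from one outflux to the next equals one, so a strict small-gain condition as in [13] is unavailable.

In this paper, we replace the set point in (1.2) by the outflux of the previous factory:
$$
U_n-Y_{n-1}=k\big(Y_n+\lambda(W_n)d_n-Y_{n-1}\big),\qquad Y_0=q+d_0. \tag{1.3}
$$
For $N=1$ and $d_0=0$ this is (1.2), and for $k=0$ it is the plain series connection. Without measurement errors, $Y_{n-1}-U_n=\frac{k}{1-k}\dot W_n$. Thus (1.3) amounts to keeping a fraction $k$ of the stock at each site waiting in front of the factory.

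We show that long lines have two opposite regimes.

* If $1-\log2<k<1$, where $1-\log 2\approx0.307$, the entropy per factory satisfies an ISS estimate independent of $N$, for large data and disturbances bounded away from capacity (Theorem 2.3).
* If $k$ is sufficiently small, a supply bounded away from capacity can make $W_n$ exponentially large in $n$, starting from equilibrium (Theorem 3.1).

To our knowledge, neither behavior has been established before. The classical instabilities of subcritical manufacturing networks [12, 7] use routes that revisit stations, whereas here one product visits each factory once.

Several tools have antecedents. Our entropy is of the kind Bramson [2] used for processor-sharing networks. The quadratic parts of it and of its corrector correspond to the functionals $V_1,V_2$ in [5, §3.2]. Piecewise linear functions of workloads are standard for fluid networks [7], and the relaxation behind our heavy-traffic limit is a deterministic form of state space collapse [9]. The main new steps are a Lyapunov weight defined by maximizing over paths through the line, and the construction that feeds a travelling jam.

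Section 2 proves the uniform estimate. Section 3 treats the instability and the heavy-traffic limit, and Section 4 the upwind scheme.

## 2. Asymptotic stability of a line of conservation laws with nonlocal velocity and measurement errors

After rescaling density and time, we may take $A=B=1$. Then $\Phi=1-\lambda$ and the capacity is $1$. Fix $\rho^*>0$ and $k\in[0,1)$, and put $q=\Phi(\rho^*)$ and $\kappa=1-k$. For $n=1,\dots,N$, the closed-loop system is
$$
\begin{cases}
\partial_t\rho_n+\lambda_n\partial_x\rho_n=0,\qquad \lambda_n=(1+W_n)^{-1},\qquad W_n=\int_0^1\rho_n\,dx,\\[2pt]
U_n=\lambda_n\rho_n(t,0),\qquad Y_n=\lambda_n\rho_n(t,1),\\[2pt]
U_n=k(Y_n+\lambda_nd_n)+\kappa Y_{n-1},\qquad Y_0=q+d_0\ge0 .
\end{cases}\tag{2.1}
$$

**Definition 2.1 (Solution).** The *clock* of factory $n$ is $\tau_n(t)=\int_0^t\lambda_n$. A *cycle* is a time interval on which the clock increases by $1$. A solution has the form $\rho_n(t,x)=p_n(\tau_n(t)-x)$, with $p_n$ nonnegative, measurable and locally bounded, and satisfies (2.1) almost everywhere on the boundary.

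Without measurement errors, bounded nonnegative data give a unique global solution. Indeed, during the first cycle,
$$
\dot\tau_n=\lambda\Big(W_n(0)+\kappa\int_0^tY_{n-1}-\kappa\int_{1-\tau_n}^1\rho_n(0,x)\,dx\Big)
$$
is a Lipschitz differential equation. One continues cycle by cycle, and each cycle lasts at least one time unit. With measurement errors we assume, as in [8], that the solution is nonnegative.

For a flux $z\in(0,1)$ and $r=\Phi^{-1}(z)$, define
$$
E_z(y)=y\log\frac yz-y+z,\qquad 
H_z(\rho)=\int_0^1\rho\log\frac{\rho}{W}\,dx+\int_r^W\log\frac{\Phi(s)}{z}\,ds .
$$
Both terms of $H_z$ are nonnegative. With constants depending on $z$,
$$
|y-z|\le C\big(\sqrt{E_z(y)}+E_z(y)\big),\qquad 
\int_r^W\log\frac{\Phi}{z}\asymp\frac{(W-r)^2}{1+W}\asymp\frac{E_z(\Phi(W))}{\lambda(W)} .\tag{2.2}
$$
In particular $W\le C(1+H_z)$. Write $E=E_q$ and $H=H_q$. Pinsker's inequality and $\log y\le y-1$ give
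$$
\|\rho-\rho^*\|_{L^1}\le C\big(\sqrt{H}+H\big),\qquad H\le C\|\rho-\rho^*\|_{L^2}^2 .\tag{2.3}
$$
For a solution on $[0,T]$, we measure the state and the disturbances by
$$
\mathcal E(t)^2=\frac1N\sum_{n=1}^NH(\rho_n(t)),\qquad 
\delta_n=\frac k\kappa\|d_n\|_{L^\infty(0,T)},\qquad 
|d|=\|d_0\|_{L^\infty(0,T)}+\sum_{n=1}^N\delta_n .
$$

**Definition 2.2 (Uniform ISS).** The equilibrium $\rho^*$ is *uniformly ISS for disturbances of size $D$* if for every $R>0$ there are $\gamma_1,\gamma_2,\gamma_3>0$, independent of $N$ and $T$, with the following property. Every solution with
$$
|d|\le D,\qquad \mathcal E(0)+\sum_{n=1}^N\delta_n|\log\delta_n|\le R \tag{2.4}
$$
satisfies
$$
\mathcal E(t)\le\gamma_2e^{-\gamma_1t/N}\mathcal E(0)+\gamma_3|d|,\qquad 0\le t\le T.\tag{2.5}
$$

**Theorem 2.3 (Uniform ISS).** *Let $1-\log2<k<1$. Every $\rho^*>0$ is uniformly ISS for disturbances of every size $D<1-q$.*

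**Remark 1.** By (2.3), the theorem bounds the mean $L^1$ deviation by the root mean square $L^2$ deviation of the data and by $|d|$. The range of $D$ is optimal, since a supply equal to capacity makes $W_1$ unbounded, by (2.9) below. The time scale is also optimal, since filling an empty line takes a time of order $N$.

In this section, $c$ and $C$ denote positive constants depending only on $\rho^*,k,D,R$. We omit the index $n$ when only one factory is involved. We prepare the proof with three lemmas.

**Lemma 2.4 (Entropy balance).** *Let $G(\rho)=\lambda^{-1}\int_0^1(1-x)E(\lambda\rho)\,dx$. Then $0\le G\le CH$, and*
$$
\frac{d}{dt}H_z=E_z(U)-E_z(Y),\tag{2.6}
$$
$$
\frac{d}{dt}G\le-c\lambda H+C\big(E(U)+E(Y)\big).\tag{2.7}
$$

*Proof.* Up to an additive constant,
$$
H_z=\int_0^1(\rho\log\rho-\rho)\,dx+\int_0^W\log\frac{\lambda(s)}z\,ds .\tag{2.8}
$$
Differentiating, with $\dot W=U-Y$, gives (2.6).

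Put $f=\lambda\rho$. By (2.2),
$$
\int_0^1 E(f)\,dx=\lambda\int_0^1\rho\log\frac\rho W\,dx+E(\Phi(W))\asymp\lambda H ,
$$
so $G\le CH$. Since $1/\lambda=1+W$,
$$
\dot G=E(U)-\int_0^1E(f)\,dx-(U-Y)\int_0^1(1-x)(f-q)\,dx .
$$
As $\int f<1$, the number $I=\int|f-q|$ is at most $2$, and (2.2) gives $I^2\le C\int E(f)$. Hence (2.2) and Young's inequality give $|U-Y|I\le\frac12\int E(f)+C(E(U)+E(Y))$. ∎

Next we pass to the work already done on the present items and the work that remains:
$$
M=\int_0^1x\rho\,dx,\qquad V=\int_0^1\Big(\frac1\kappa-x\Big)\rho\,dx .
$$
Both are nonnegative. With $e_n=\frac k\kappa\lambda_nd_n$, system (2.1) gives
$$
W_n=\kappa(V_n+M_n),\qquad \dot M_n=1-\lambda_n-Y_n,\qquad \dot V_n=Y_{n-1}-1+\lambda_n+e_n .\tag{2.9}
$$

**Lemma 2.5 (Work in one cycle).** *Let $\theta=e^{\kappa}-1$.*

(a) *For each $t$ there is $s\le t$ with $\tau(t)-\tau(s)\le1$ and $M(t)\le\theta V(s)+W(0)\mathbf 1_{\{\tau(t)<1\}}$.*

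(b) *A time interval on which the clock increases by at most $1$ has length at most $1+e\max V$, the maximum being taken over that interval.*

*Proof.* Consider an interval as in (b). When the clock has advanced by $y$, the items that entered during the interval occupy $[0,y]$. Their mass $w(y)$ and first moment $m(y)$ satisfy $m'=w$ and $w/\kappa-m\le V$. Thus $m'\le\kappa(V+m)$ and $m(0)=0$, which gives $m\le\theta\max V$.

For (a), take the cycle ending at $t$, or $[0,t]$ if $\tau(t)<1$. In the second case the initial items add at most $W(0)$ to $M(t)$.

For (b), the length is $\int(1+W)\,d\tau$. The new items contribute $m\le(e-1)\max V$ to $\int W\,d\tau$. The others contribute at most the initial value of $\int(1-x)\rho\,dx\le V$. ∎

The hypothesis on $k$ says exactly that $\theta<1$. Put
$$
K=\frac{\theta}{1-\theta},\qquad C_0=1+2K,\qquad \mu=\frac{1-q-D}2 .
$$
The next lemma says that an observer who only moves downstream cannot remain in slow factories for much longer than $N$.

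**Lemma 2.6 (Path bound).** *Under (2.4), for all $0\le t_0\le\dots\le t_N\le T$,*
$$
\sum_{n=1}^N\int_{t_{n-1}}^{t_n}(\mu-C_0\lambda_n)\,dt\le CN .
$$

*Proof.* Set $M_0=\Lambda_0=0$ and
$$
Q_n=V_n+M_{n-1},\qquad P_n=\sum_{m\le n}Q_m,\qquad \Lambda_n=P_n+KQ_n .
$$
We have $|e_n|\le\delta_n\lambda_n\le\lambda_n$ and $Y_0+\sum_m|e_m|\le1-2\mu$. Therefore (2.9) yields
$$
\dot Q_n\le2\lambda_n,\qquad \dot P_n\le-2\mu+\lambda_n,\qquad \dot\Lambda_n\le-2\mu+C_0\lambda_n .\tag{2.10}
$$

Suppose that $C_0\lambda_n(t)\ge\mu$, so that $V_n(t)\le C$. For $n\ge2$ we have
$$
\Lambda_n=P_{n-1}+(1+K)(V_n+M_{n-1}).
$$
Choose $s$ by Lemma 2.5(a) for factory $n-1$. By (2.10), $P_{n-1}(t)+\mu t\le P_{n-1}(s)+\mu s+1$. Since $(1+K)\theta=K$, we obtain
$$
\Lambda_n(t)+\mu t\le\Lambda_{n-1}(s)+\mu s+C\big(1+W_{n-1}(0)\big).\tag{2.11}
$$
This also holds for $n=1$, with $s=t$ and $W_0=0$.

Let $\Gamma$ be the continuous increasing function with $\Gamma(t)=\mu t$ on $[0,t_0]$ and $\dot\Gamma=C_0\lambda_n$ on $(t_{n-1},t_n)$. Define
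$$
F_n(t)=\Lambda_n(t)+\mu t-\Gamma(t),\qquad f_n=\max_{[0,t_n]}F_n .
$$
Then $f_0=0$. By (2.10), $F_n$ decreases on $[t_{n-1},t_n]$ and wherever $C_0\lambda_n<\mu$. At every other time of $[0,t_n]$, (2.11) applies with $s\le t\le t_{n-1}$. Hence
$$
f_n\le\max\big\{\Lambda_n(0),\ f_{n-1}+C(1+W_{n-1}(0))\big\}.
$$
Since $\sum_nW_n(0)\le CN$, we get $F_N(t_N)\le CN$. The claim follows from $\Lambda_N\ge0$. ∎

*Proof of Theorem 2.3.* **Step 1: measurement errors.** We claim that there are $b_n\in[0,\frac12]$ with $\sum_n b_n\le C$ such that
$$
E(y+v)\le(1+\kappa b_n)E(y)+C|d|\delta_n\qquad\text{if } y\ge0,\ y+v\ge0,\ |v|\le\delta_n .\tag{2.12}
$$
We may assume $\delta_n>0$.

If $y\ge q/2$, then $\sqrt{E(y+v)}\le\sqrt{E(y)}+C\delta_n$, because $\sqrt E$ is Lipschitz on $[q/4,\infty)$ and bounded on $[0,q/4]$. Young's inequality gives (2.12) with $b_n=\delta_n/(4|d|)$.

If $y<q/2$, then $E(y)\ge c$, and the modulus of continuity of $E$ on $[0,2]$ gives
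$$
E(y+v)-E(y)\le\kappa\beta_nE(y),\qquad \beta_n=C\delta_n(1+|\log\delta_n|).
$$
If $\beta_n>\frac14$, then $\delta_n\ge c$, and the left side is at most $C|d|\delta_n$. So $b_n=\delta_n/(4|d|)+\min\{\beta_n,\frac14\}$ works in all cases, and (2.4) bounds the sum.

Apply (2.12) with $y=kY_n+\kappa Y_{n-1}$. Convexity of $E$ and (2.6) give, for $H_n=H(\rho_n)$,
$$
\dot H_n\le\kappa(1+b_n)E(Y_{n-1})-\kappa(1-b_n)E(Y_n)+C|d|\delta_n .\tag{2.13}
$$
Since $E(Y_0)\le C|d|^2$, we also get $\sum_{n=1}^N E(U_n)\le C\sum_{n=1}^NE(Y_n)+C|d|^2$.

**Step 2: the weights.** Define
$$
g_n(t)=\sup\Big\{\sum_{m=n}^N\int_{t_{m-1}}^{t_m}(\mu-C_0\lambda_m)\ :\ t=t_{n-1}\le t_n\le\dots\le t_N\le T\Big\}.
$$
By Lemma 2.6, $0\le g_N\le\dots\le g_1\le CN$. For $t\le t'$ we have $g_n(t)\ge\int_t^{t'}(\mu-C_0\lambda_n)+g_n(t')$. Thus $g_n$ has bounded variation and, in the sense of measures,
$$
\dot g_n\le-\mu+C_0\lambda_n .\tag{2.14}
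$$
Let $\omega_1=1$ and $\omega_{n+1}(1+b_{n+1})=\omega_n(1-b_n)$, so that $c\le\omega_n\le1$. Put
$$
a_n(t)=\omega_n\big(g_n(t)+C_2(2N-n)\big),\qquad a_{N+1}=b_{N+1}=0 .
$$
Then $a_n(1-b_n)-a_{n+1}(1+b_{n+1})\ge cC_2$.

**Step 3: the ISS-Lyapunov function.** Let
$$
\mathcal L(t)=\sum_{n=1}^N\big(a_n(t)H_n+C_1G(\rho_n)\big).
$$
From (2.7), (2.13) and (2.14),
$$
\dot{\mathcal L}\le\sum_{n=1}^N\big(-\mu\omega_n+(C_0-cC_1)\lambda_n\big)H_n+(CC_1-cC_2)\sum_{n=1}^NE(Y_n)+C'N|d|^2 ,
$$
where only $C'$ depends on $C_1$ and $C_2$. Choose $C_1$, and then $C_2$, so that $C_0\le cC_1$ and $CC_1\le cC_2$. Since $\mathcal L\asymp N\sum_n H_n=N^2\mathcal E^2$, we obtain
$$
\dot{\mathcal L}\le-\frac cN\mathcal L+CN|d|^2 .
$$
Integration gives (2.5). ∎

**Remark 2.** For arbitrary $k\in[0,1)$, replace $K$ in $\Lambda_n$ by $K_n$, where $K_N=0$ and $K_{n-1}=\theta(1+K_n)$, and take $C_0=1+2\max_n K_n$. The same proof gives (2.5) with $\gamma_1^{-1},\gamma_2,\gamma_3\le C^N$. Thus every line of fixed length is ISS below capacity. We show next that this exponential dependence does occur.

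## 3. Loss of uniform stability for small feedback parameters

In this section there are no measurement errors. Factory $n$ does not depend on later ones, so we may regard the line as infinite.

**Theorem 3.1 (Exponentially growing jam).** *For every $\rho^*>0$ there are $k_0>0$, $\gamma>1$, $c>0$ and $D<1-q$ with the following property. For each $k\in[0,k_0]$ there are a piecewise constant disturbance $0\le d_0\le D$ and times $t_1<t_2<\cdots$ such that the solution starting from $\rho_n\equiv\rho^*$ satisfies*
$$
W_n(t_n)\ge c\max\{\gamma^n,\,t_n\}\qquad\text{for all } n\ge1 .
$$
*In particular, the best gain $\gamma_3$ in (2.5) grows exponentially with $N$.*

**Remark 3.** At time $t_n$, a fixed fraction of everything supplied so far sits in one factory. The quasi-steady model $\dot W_n=\kappa(\Phi(W_{n-1})-\Phi(W_n))$ misses this completely, since it keeps every $W_n$ below $\Phi^{-1}(q+D)$.

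The next result explains why a jam can travel without shrinking.

**Theorem 3.2 (Heavy-traffic limit).** *Fix $k\in[0,1)$ and bounded nonnegative initial data. Let $L\to\infty$, with $T/L\to\infty$ and $T/L^2\to0$. For bounded nonnegative supplies depending on $L$, put*
$$
X_n^L(t)=\frac1L\int_0^{Tt}(Y_n-1)\,ds .
$$
*If $X_0^L\to X$ locally uniformly, then $X_n^L\to\mathcal P_k^nX$ locally uniformly for each $n$, where*
$$
\mathcal P_kX(t)=X(t)-\frac2{1+k}\Big(X(t)-\min_{[0,t]}X\Big).
$$

The map $\mathcal P_0X=2\min X-X$ is Pitman's transformation [14], up to sign. On lattice paths it is the evolution of the box–ball soliton system [16, 6]. So, to leading order, an isolated jam keeps its size when $k=0$. We will show that switching the supply at the right times adds a definite gain.

Before the proofs, we record three identities. Parametrize a cycle by its clock $\tau\in[0,1]$, and let $\rho^0$ be the density at its start. By (2.9), $dM/d\tau=W-\rho^0(1-\tau)$. Hence
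$$
\int_0^x\rho^0=\int_{1-x}^1W\,d\tau+M(1-x)-M(1).\tag{3.1}
$$
Taking $x=1$ gives
$$
M(1)=kM(0)+\kappa\int_0^1M\,d\tau+\kappa\Big(\int_0^1V\,d\tau-V(0)\Big).\tag{3.2}
$$
Integrating the equation for $M$ against $1-\tau$ gives $\int M=\int(1-\tau)W$, that is,
$$
\int_0^1(k+\kappa\tau)M\,d\tau=\kappa\int_0^1(1-\tau)V\,d\tau .\tag{3.3}
$$

*Proof of Theorem 3.2.* By induction it suffices to treat $n=1$. By (2.9), $V(Tt)/L\ge X_0^L(t)-X_0^L(s)$ for all $s\le t$. Now fix $\varepsilon>0$, and let $s\le t$ be the last time with $V(Ts)\le\varepsilon L$. Since $\lambda\le1/(\kappa V)$,
$$
V(Tt)/L\le\varepsilon+X_0^L(t)-X_0^L(s)+\frac{Tt}{\kappa\varepsilon L^2}.
$$
Thus $V(Tt)/L\to X(t)-\min_{[0,t]}X$ locally uniformly. By Lemma 2.5, $M=O(L)$ and cycles last $O(L)=o(T)$. So $V$ varies by $o(L)$ over any fixed number of cycles, and (3.2) becomes
$$
M(\tau)=kM(\tau-1)+\kappa\int_{\tau-1}^{\tau}M+o(L).
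$$

Without the error term, this recursion preserves constants and order. Suppose that $M$ has oscillation $h$ on $[0,1]$. One of the functions $M-\min_{[0,1]}M$ and $\max_{[0,1]}M-M$ has integral at least $h/4$ over $[\frac12,1]$. That function is then at least $\kappa h/4$ on $(1,\frac32]$ and at least $\kappa^2h/8$ on $[\frac32,2]$. So each cycle contracts the oscillation by the factor $1-\kappa^2/8$. By Gronwall's lemma, the error term adds $o(L)$ per cycle.

Apply this to the last $j$ cycles before $Tt$, use (3.3), and let first $L$ and then $j$ tend to infinity. We get
$$
M=\frac{1-k}{1+k}V+o(L).
$$
If fewer than $j$ cycles have elapsed, then $t=o(1)$ and both sides are $o(L)$. Finally, (2.9) gives $X_1^L=X_0^L-(V+M)/L+o(1)$. ∎

For Theorem 3.1 we need two lemmas. The first says that a factory held at constant workload must overshoot unless its density is nearly uniform.

**Lemma 3.3 (Overshoot).** *Let $k\le\varepsilon\le\eta\le\frac12$. Suppose that $|V-L|\le\varepsilon L$ on a cycle, and let $\bar M$ be the maximum of $M$ on it. Then $\bar M\ge(1-3\varepsilon)L$. If $\bar M\le(1+\eta)L$, then*
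$$
\int_0^1\rho^0\ge(2-\zeta)L,\qquad \int_0^x\rho^0\le(2x+\zeta)L\quad(0\le x\le1),\tag{3.4}
$$
*where $\zeta=C\eta^{1/3}$ with an absolute constant $C$.*

*Proof.* By (3.3), $(1+k)\bar M\ge\kappa(1-\varepsilon)L$, which gives the first claim.

Now assume $\bar M\le(1+\eta)L$, and put $u=\bar M-M\in[0,\bar M]$. Since $k+\kappa\tau\ge\tau$, (3.3) gives $\int\tau u\le C\eta L$. From $(\int u)^2\le2\bar M\int\tau u$ we get $\int u\le C\sqrt\eta\,L$. Then (3.2) gives $u(1)\le C\sqrt\eta\,L$. As $W\le(2+2\eta)L$, the second inequality in (3.4) follows from (3.1).

Moreover $u'\ge-W\ge-3L$, so $u(0)^3\le CL^2\int\tau u\le C\eta L^3$. The first inequality follows from $W(0)=\kappa(V(0)+\bar M-u(0))$. ∎

The second lemma shows that the supply reaches the jam almost unchanged, although it crosses more and more factories.

**Lemma 3.4 (Upstream factories).** *Fix $z\in(0,1)$ and $C_*\ge1$. For all sufficiently large $L$, uniformly in $k\le\frac12$, the following holds. Let the line start at $\rho^*$, with $0\le Y_0\le1$ and $Y_0=z$ from time $t'$ on. Assume*
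$$
n\le C_*\log L,\qquad t'\le C_*L^2,\qquad \sum_{m<n}W_m(t')\le L^{1/3}.\tag{3.5}
$$
*Then*
$$
\int_{t'}^{t'+C_*L}|Y_{n-1}-z|\,dt\le L^{3/4},\qquad \sum_{m<n}W_m(t)\le L^{1/4}\quad\text{for } t\ge t'+L/2 .
$$

*Proof.* For $m<n$, mass balance gives $W_m(t)\le n\rho^*+t$. The boundary condition reads
$$
\rho_m(t,0)=k\rho_m(t,1)+\kappa(1+W_m)Y_{m-1}.
$$
Induction on $m$ gives $\|\rho_m(t)\|_\infty\le(1+n\rho^*+t)^m$. Consequently,
$$
H_z(\rho_m(t))\le C(1+W_m(t))\log^2L\qquad\text{for } t\le t'+L .\tag{3.6}
$$
After time $t'$, (2.6) and convexity give
$$
\frac d{dt}\sum_{l\le m}H_z(\rho_l)\le-\kappa E_z(Y_m).\tag{3.7}
$$
Put $S=L^{1/3}\log^2L$. It follows that $\int_{t'}^\infty E_z(Y_m)\le CS$ and that $W_m\le CS$ after $t'$. The first claim follows from (2.2) and the Cauchy–Schwarz inequality.

Divide $[t',t'+L/2]$ into intervals of length $C'S$, with $C'$ large. Since $L/S\gg nS$, on one of them $\int E_z(Y_m)\le1$ for all $m<n$. We have $y\le\frac{1+z}2+CE_z(y)$, so by (2.9),
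$$
\dot V_m\le-\frac{1-z}4+CE_z(Y_{m-1})\qquad\text{whenever } V_m\ge\frac8{1-z}.
$$
Thus $V_m\le C$ on the second half of that interval. By Lemma 2.5(b), this half contains a full cycle ending at its right endpoint. By Lemma 2.5(a), $W_m\le C$ at that endpoint. From then on, (3.6) and (3.7) give $\sum_{m<n}W_m\le C\log^3L$. ∎

*Proof of Theorem 3.1.* Put $\sigma=1-q$ and $\alpha=\sigma/200$. Choose $\eta\in(0,\alpha]$ so small that the number $\zeta$ of Lemma 3.3 satisfies $\zeta\le\alpha$ and
$$
\frac1{1-2\alpha-\zeta}+\frac{4\zeta}\alpha<1+\frac\sigma{25}.\tag{3.8}
$$
Set $k_0=\varepsilon=\eta/20$ and $\gamma=\sqrt{1+\eta/2}$. A large number $L_1$ is chosen last. The constants $C$, and those in $O(\cdot)$, are independent of $n$, $L_1$ and $k\le k_0$.

**Step 1: the first jam.** Supply $1-1/(8L_1)$ until the first time $t_1$ at which $V_1=L_1$. Until then, Lemma 2.5(a) gives $1+W_1\le4L_1$. So $\dot V_1\ge1/(8L_1)$ and $t_1\le8L_1^2$. This is the largest supply we use, and we set $D=\sigma-1/(8L_1)$.

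We construct $t_n$ inductively and put $L_n=V_n(t_n)$. We maintain
$$
L_n\ge\tfrac12\gamma^{n-m}L_m\quad(m\le n),\qquad t_{m+1}-t_m\le\frac{6L_m}\sigma\quad(m<n),\qquad \sum_{m<n}W_m(t_n)\le L_n^{1/3}.\tag{3.9}
$$
These bounds imply $n\le C\log L_n$ and $t_n\le8L_1^2+CL_n$. So (3.5) holds at $t_n$, with $L=L_n$ and a fixed $C_*$.

**Step 2: holding the jam.** From $t_n$ on, supply $1-\varepsilon/8$ for one cycle of factory $n$, ending at $s_n$. Within this cycle, as long as $t-t_n\le4L$, Lemma 3.4 and (2.9) give
$$
|V_n-L|\le\varepsilon L/2+1+L^{3/4}\le\varepsilon L .
$$
By Lemma 2.5(b), the cycle lasts less than $4L$. It lasts at least $L/2$, because $W_n\ge\kappa V_n$. Hence $\sum_{m<n}W_m(s_n)\le L^{1/4}$. Let $\bar M_n$ be the maximum of $M_n$ on this cycle.

**Step 3: passing it on.** From $s_n$ on, supply $q$ until the first time $t_{n+1}$ at which $W_n=L^{1/4}$. During this phase $\lambda_n\le L^{-1/4}$. On time intervals of length $O(L)$, Lemma 3.4 therefore gives
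$$
V_n(t)=V_n(s_n)-\sigma(t-s_n)+O(L^{3/4}).
$$
It follows that the phase lasts between $L/2$ and $2L/\sigma$, and that
$$
V_n(t)=\sigma(t_{n+1}-t)+O(L^{3/4}),\qquad s_n\le t\le t_{n+1}.\tag{3.10}
$$
Lemma 3.4 also gives $\sum_{m\le n}W_m(t_{n+1})\le2L^{1/4}$. By the equation for $M_n$,
$$
\int_s^{t_{n+1}}(Y_n-1)\,dt=M_n(s)+O(L^{3/4}),\qquad t_n\le s\le t_{n+1}.\tag{3.11}
$$
Since $\dot V_{n+1}\ge Y_n-1$, the left side is at most $L_{n+1}$, whatever factory $n+1$ contained at time $s$. With Lemma 3.3, we obtain
$$
L_{n+1}\ge\bar M_n-\varepsilon L_n\ge(1-4\varepsilon)L_n .\tag{3.12}
$$

**Step 4: the last items leave faster than capacity.** Let $v=\sigma\alpha L$ and $s'=t_{n+1}-\alpha L$. We claim that $M_n(s)\ge v/20$ for some $s\in[s',s'+v/2]$.

Suppose not. Then (3.10) gives $1+W_n\le1.1v$ on this interval, so the clock advances by more than $\frac13$. At time $s'$, the mass in $[0,\frac12]$ is at least $\kappa V_n-2M_n\ge v/2$. After moving by $\frac13$, this mass contributes at least $v/6$ to $M_n$, a contradiction.

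For such an $s$, put $h=t_{n+1}-s\in[\alpha L/2,\alpha L]$. By (3.11) and $k\le\alpha$, the mass entering factory $n+1$ during $[s,t_{n+1}]$ is
$$
w\ge\kappa\int_s^{t_{n+1}}Y_n\,dt\ge\Big(1+\frac\sigma{25}\Big)h .\tag{3.13}
$$

**Step 5: the gain.** We show that the next holding phase satisfies
$$
L_{n+1}\le2L_n\quad\Longrightarrow\quad\bar M_{n+1}>(1+\eta)L_{n+1}.\tag{3.14}
$$
Suppose that this fails. Then $\rho_{n+1}(t_{n+1})$ satisfies (3.4), with $L'=L_{n+1}\in[L/2,2L]$ in place of $L$.

When the clock of this factory was $y\le1$ short of its value at $t_{n+1}$, the factory already contained the items that end up in $[y,1]$. By (3.4), its mass was then at least $2(1-y-\zeta)L'$.

Let $x$ be the increase of this clock on $[s,t_{n+1}]$, and let $x'=\min\{x,4\alpha\}$. Since $dt\ge W\,d\tau$,
$$
2\alpha L'\ge h\ge2x'(1-2\alpha-\zeta)L' .
$$
Thus $x'<4\alpha$, and so $x'=x$. Using (3.4) again, together with $L'\le4h/\alpha$, we find
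$$
w=\int_0^x\rho_{n+1}(t_{n+1},y)\,dy\le(2x+\zeta)L'\le\Big(\frac1{1-2\alpha-\zeta}+\frac{4\zeta}\alpha\Big)h .
$$
This contradicts (3.8) and (3.13), and proves (3.14).

**Step 6: closing the induction.** By (3.12) and (3.14), for $n\ge2$,
$$
\frac{L_{n+1}}{L_{n-1}}\ge(1-4\varepsilon)\min\{2,\ 1+\eta-\varepsilon\}\ge\gamma^2 .
$$
This uses only the phases up to $t_{n+1}$. Together with Steps 2 and 3, it gives (3.9) for $n+1$.

Finally, $W_n(t_n)\ge\kappa L_n$, while $L_n\ge\frac12\gamma^{n-1}L_1$ and $t_n\le(16L_1+C)L_n$. The statement about $\gamma_3$ follows from $W_N\le C(1+N\mathcal E^2)$. ∎

## 4. Numerical study of asymptotic stability of the line

Let $\Delta x=1/J$, and assume the CFL condition $0<\Delta t\le\Delta x$, which corresponds to the maximal speed $1$. A superscript $+$ denotes the next time level. In each factory we use the upwind scheme of [3, 8],
$$
\rho_j^+=\rho_j-\frac{\lambda\Delta t}{\Delta x}(\rho_j-\rho_{j-1})\quad(1\le j\le J),\qquad W=\Delta x\sum_{j=1}^J\rho_j ,\tag{4.1}
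$$
with $\lambda=\lambda(W)$, $U=\lambda\rho_0$ and $Y=\lambda\rho_J$. The factories are coupled as in (2.1). We identify grid values with piecewise constant functions, so that $\mathcal E$ and $|d|$ keep their meaning.

**Theorem 4.1 (Discrete uniform ISS).** *Let $\frac12<k<1$, $\rho^*>0$, $D<1-q$ and $R>0$. Every nonnegative solution of (4.1) satisfying (2.4) obeys (2.5) at all time levels, with constants independent of $N$, $\Delta x$ and $\Delta t\le\Delta x$.*

*Proof.* We establish the discrete forms of the lemmas of Section 2.

*Entropy.* In (2.8), the first integrand is convex in $\rho$ and the second term is concave in $W$. Since (4.1) is a convex combination and $W^+-W=\Delta t(U-Y)$,
$$
H^+-H\le\Delta t\big(E(U)-E(Y)\big).
$$

*Corrector.* Put $\xi_j=1-(j-1)\Delta x$, $\ell=1+W$ and $G=\ell\,\Delta x\sum_j\xi_jE(\rho_j/\ell)$. Let $f=\lambda\rho$ and $I=\int|f-q|$, as before. Updating $\rho$ with $\ell$ frozen increases $G$ by at most $\Delta t\,(E(U)-\int E(f))$.

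Now update $\ell$ by $h=\Delta t(U-Y)$. This adds $qbh-a\log(1+h/\ell)$, where
$$
b=\Delta x\sum_j\xi_j,\qquad a=\Delta x\sum_j\xi_j\rho_j^+=\Delta x\sum_j\xi_j\rho_j+\Delta t\,(U-\Phi(W))\le\ell+h .
$$
Using $\log(1+u)\ge u/(1+u)$ and $|\Phi(W)-q|\le I$, we bound this term by
$$
h\Big(qb-\frac a\ell\Big)+\frac{h^2}\ell\le2\Delta t\,|U-Y|\,I+C\Delta t^2\big((U-q)^2+(Y-q)^2\big).
$$
The CFL condition gives $\Delta t\,Y\le\Phi(W)<1$ in every factory, and hence $\Delta t\,U\le C$. For $y=U$ and $y=Y$, it follows that
$$
\Delta t\,(y-q)^2\le C\min\{|y-q|,(y-q)^2\}\le CE(y).
$$
The term containing $I$ is absorbed as in Lemma 2.4. So (2.7) holds for $(G^+-G)/\Delta t$.

*Path bound.* With $M=\Delta x\sum_j(1-\xi_j)\rho_j$ and $V=W/\kappa-M$, the identities (2.9) hold exactly for difference quotients. Moreover $M\le W\le(\kappa/k)V$. This replaces Lemma 2.5(a), with $s=t$ and $\theta=\kappa/k<1$.

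In the proof of Lemma 2.6, $F_n$ can increase during a step only if $C_0\lambda_n\ge\mu$ at its start, and then by at most $C_0$. Hence that lemma holds with sums in place of integrals.

*Conclusion.* Define $g_n$, $a_n$ and $\mathcal L$ as before, using grid times. Write
$$
a_n^+H_n^+-a_nH_n=a_n^+(H_n^+-H_n)+(a_n^+-a_n)H_n .
$$
The proof of Theorem 2.3 now gives $\mathcal L^+\le(1-c\Delta t/N)\mathcal L+C\Delta t\,N|d|^2$, and iteration yields (2.5). ∎

## 5. Conclusion

For the velocity $A/(B+W)$, the feedback parameter decides whether a long production line is robust below capacity. Holding back more than the fraction $1-\log2$ of the stock at each site gives an ISS estimate per factory that is independent of the length of the line. Holding back nothing, or very little, allows the supply to feed a jam that grows exponentially from factory to factory.

We have not determined what happens for $k_0<k\le1-\log2$. Our constants $k_0$ and $\gamma-1$ are small, and the destabilizing supply comes close to capacity. It remains open whether the plain series connection is uniformly ISS for disturbances much smaller than the spare capacity.

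## References

[1] D. Armbruster, D. E. Marthaler, C. Ringhofer, K. Kempf and T.-C. Jo, *A continuum model for a re-entrant factory*, Oper. Res. 54 (2006), 933–950.

[2] M. Bramson, *Convergence to equilibria for fluid models of head-of-the-line proportional processor sharing queueing networks*, Queueing Syst. 23 (1996).

[3] W. Chen, C. Liu and Z. Wang, *Global feedback stabilization for a class of nonlocal transport equations: the continuous and discrete case*, SIAM J. Control Optim. 55 (2017).

[4] J.-M. Coron, M. Kawski and Z. Wang, *Analysis of a conservation law modeling a highly re-entrant manufacturing system*, arXiv:0907.1274.

[5] J.-M. Coron and Z. Wang, *Output feedback stabilization for a scalar conservation law with a nonlocal velocity*, SIAM J. Math. Anal. 45 (2013); arXiv:1301.6594.

[6] D. A. Croydon, T. Kato, M. Sasada and S. Tsujimoto, *Dynamics of the box-ball system with random initial conditions via Pitman's transformation*, Mem. Amer. Math. Soc. 283 (2023).

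[7] J. G. Dai and G. Weiss, *Stability and instability of fluid models for reentrant lines*, Math. Oper. Res. 21 (1996).

[8] S. Göttlich, M. Herty and G. Weldegiyorgis, *Input-to-state stability of a scalar conservation law with nonlocal velocity*, arXiv:2011.03393.

[9] H. C. Gromoll, *Diffusion approximation for a processor sharing queue in heavy traffic*, Ann. Appl. Probab. 14 (2004).

[10] I. Karafyllis and M. Krstic, *Stability results for the continuity equation*, arXiv:1908.05995.

[11] I. Karafyllis, D. Theodosis and M. Papageorgiou, *Sufficient conditions for string stability*, arXiv:2511.08027.

[12] P. R. Kumar and T. I. Seidman, *Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems*, IEEE Trans. Automat. Control 35 (1990).

[13] A. Mironchenko, C. Kawan and J. Glück, *Nonlinear small-gain theorems for input-to-state stability of infinite interconnections*, arXiv:2007.05705.

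[14] J. W. Pitman, *One-dimensional Brownian motion and the three-dimensional Bessel process*, Adv. Appl. Probab. 7 (1975).

[15] D. Swaroop and J. K. Hedrick, *String stability of interconnected systems*, IEEE Trans. Automat. Control 41 (1996).

[16] D. Takahashi and J. Satsuma, *A soliton cellular automaton*, J. Phys. Soc. Japan 59 (1990).

[17] *Semi-global stabilization of a nonlinear transport equation with nonlocal velocity*, ESAIM Control Optim. Calc. Var. 31 (2025), article 29, doi:10.1051/cocv/2025019.
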